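# On Families of $f$-divergences and the Smallest Alphabet for their Joint Range

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a mild condition on the growth of the generators, we prove that every point in the joint range of $m$ $f$-divergences is achieved on an alphabet no larger than the largest one occurring on the boundary of the range. For almost every family this is the exact alphabet size. We deduce a sharp bound in terms of sign changes, valid for arbitrary convex generators. As an application, total variation together with $m-1\ge2$ power divergences requires exactly $\lfloor m/2\rfloor+2$ points.

## I. Divergences and their comparison

All inequalities between a given set of divergences are encoded in their joint range. To compute this range one needs to know how many points the underlying distributions must be allowed to have. In this paper we study the smallest such number for each individual family of divergences.

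Let $f:(0,\infty)\to\mathbb R$ be convex with $f(1)=0$, and put $f(0)=\lim_{x\to0}f(x)$ and $f^*(0)=\lim_{x\to\infty}f(x)/x$. For distributions $P,Q$ with densities $p,q$, the $f$-divergence is
$$D_f(P,Q)=\int_{\{q>0\}}f(p/q)\,dQ+f^*(0)P(q=0).$$
Adding a multiple of $x-1$ to $f$ does not change $D_f$, so we always take $f\ge0$. The divergence is bounded exactly when $f(0)+f^*(0)<\infty$.

**Example 1.** Total variation is generated by $|x-1|$. The power divergence $D_\alpha$, $\alpha\in\mathbb R$, is generated by the function $\phi_\alpha$ with $\phi_\alpha(1)=\phi_\alpha'(1)=0$ and $\phi_\alpha''(x)=x^{\alpha-2}$. The orders $2$, $1$ and $1/2$ give the $\chi^2$, information and Hellinger divergences. The orders $-1$ and $0$ give the first two with reversed arguments.

Harremoës and Vajda [1] proved that every point in the joint range of two divergences is a convex combination of two points achieved on two-element sets, and hence is achieved on four points. Guntuboyina, Saha and Schiebinger [2, Theorem 4.1] showed that $m+2$ points suffice for $m$ divergences. The classical Fenchel–Bunt theorem lowers this to $m+1$ (Lemma 3 below). These bounds depend only on the number of divergences, and they can be too large by a factor of almost two.

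The closest results that depend on the functions come from moment theory. For Chebyshev systems the minimal number of atoms is classical [3]. For general continuous functions on a compact space, di Dio and Schmüdgen [4, Proposition 8] showed that interior points of the moment cone need at most one atom more than boundary points. That extra atom cannot be dropped in general, as the convex hull of a circle shows. Baldi, Blekherman and Sinn [5] found that on elliptic curves the number of atoms depends on the topology of the real locus.

Our main result, Theorem 7, says that for $f$-divergences the interior never needs more points than occur on the boundary. Unbounded divergences are included. Theorem 9 shows that this bound is exact for almost every family. For almost every bounded family it also gives the exact number of terms in the convex combination of [1]. For the exceptional families Theorem 7 gives an upper and a lower bound, which we do not claim to be equal. Section III turns the upper bound into a count of sign changes, and Section IV gives exact values for standard divergences.

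## II. The joint range and its boundary

Fix $m\ge2$ and generators $f_1,\dots,f_m$. We assume that no nontrivial linear combination of them is affine, since otherwise one divergence is a linear function of the others and can be omitted. We write $|y|=\sum_i|y_i|$, we write $\|y\|$ for the Euclidean norm, and $\#\mu$ for the cardinality of the support of a measure $\mu$. Measures on $[0,1]$ carry the weak topology.

**Definition 2.** A point $y\in\mathbb R^m$ is *achievable* if $y_i=D_{f_i}(P,Q)$ for some $P,Q$ and all $i$. It is *$d$-achievable* if $P,Q$ can be taken on a $d$-element set. The set of achievable points is the *joint range* $R$. We let $N$ be the least $d$ such that every point of $R$ is $d$-achievable. We let $N'$ be the least $k$ such that every point of $R$ is a convex combination of $k$ 2-achievable points.

In this notation the theorem of [1] says that $N'\le2$ and $N\le4$ when $m=2$.

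Put
$$\psi_i(t)=(1-t)f_i\Big(\frac t{1-t}\Big),\qquad \psi_i(0)=f_i(0),\qquad\psi_i(1)=f_i^*(0).$$
Each $\psi_i:[0,1]\to[0,\infty]$ is convex and continuous, is finite on $(0,1)$, and vanishes at $1/2$. Conversely, every such function comes from a generator. Let
$$\psi=(\psi_1,\dots,\psi_m),\qquad w=1+|\psi|,\qquad T=\{t\in[0,1]:w(t)<\infty\}.$$
Let $V$ be the $(m+2)$-dimensional space spanned by $t,1-t,\psi_1,\dots,\psi_m$ on $T$.

An *experiment* is a measure $\mu$ on $[0,1]$ with $\int t\,d\mu=\int(1-t)\,d\mu=1$. A pair $(P,Q)$ determines an experiment, namely the image of $P+Q$ under $dP/d(P+Q)$. Its vector of divergences is
$$\mathbf D(\mu)=\int\psi\,d\mu .$$
Conversely, $\mu$ is the experiment of the pair $dP=t\,d\mu$, $dQ=(1-t)\,d\mu$. Hence $R$ is convex, and $y$ is $d$-achievable if and only if $y=\mathbf D(\mu)$ with $\#\mu\le d$. Every experiment other than $2\delta_{1/2}$ has mass on both sides of $1/2$. Two points on opposite sides of $1/2$ carry exactly one experiment.

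We first collect what follows from standard arguments; compare [4, Theorems 13 and 27].

**Lemma 3.** *We have $\lceil m/2\rceil+1\le N\le m+1$ and $N'\le N-1$.*

*Proof.* Let $y\in R$. By [2, Theorem 4.1], $y$ is achieved on a finite set. So $(1/2,y/2)$ lies in the convex hull of the connected set $\{(t,\psi(t)):t\in T\}\subset\mathbb R^{m+1}$. The Fenchel–Bunt theorem [6] states that every point in the convex hull of a connected subset of $\mathbb R^n$ is a convex combination of $n$ of its points. Thus $N\le m+1$.

A combination of the $\psi_i$ with zero integral for every two-point experiment is a multiple of $t-1/2$. Since $0\in R$, it follows that $R$ has interior points. The pairs on $d$ points form a polytope of dimension $2d-2$. On each relatively open face, the vector of divergences is either nowhere finite or has finite convex coordinates. In the second case it is locally Lipschitz. The $d$-achievable points therefore form a null set if $2d-2<m$.

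Finally, let $\#\mu=d\ge3$. Choose atoms on opposite sides of $1/2$ and subtract from $\mu$ the largest possible multiple of the experiment they carry. The remainder is a multiple of an experiment with at most $d-1$ atoms. Induction gives $N'\le N-1$. ∎

For unbounded divergences $R$ need not be closed, because a point of very small probability can contribute a fixed amount of divergence. We account for this by the classical device of allowing mass at infinity [3].

**Definition 4.** The family is *regular* if
$$\gamma(t)=\frac{(t,\,1-t,\,\psi(t))}{w(t)}$$
extends continuously to $[0,1]$. An endpoint of $[0,1]$ that is not in $T$ is called *ideal*. For a regular family, a finite measure $\nu$ on $[0,1]$ *represents* $z\in\mathbb R^m$ if $\int\gamma\,d\nu=(1,1,z)$. We then write $z=z(\nu)$. The set of represented points is denoted by $K$.

Every bounded family is regular. So is every family made up of power divergences and bounded divergences. In the rest of this section the family is assumed regular.

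If $\mathbf D(\mu)$ is finite, then $w\mu$ represents it, so $R\subset K$. In the other direction, if $\nu$ represents a point, then $\nu/w$ is an experiment, where $1/w=0$ at ideal endpoints. The coordinates of $\gamma$ sum to one, so
$$\nu([0,1])=2+|z(\nu)|.\tag{1}$$
It follows that $K$ is closed and convex, and that the set $C_\ell$ of representing measures with $|z(\nu)|=\ell$ is compact and convex.

Let $c_\infty=|\psi(0)|+|\psi(1)|$, the value of $|\mathbf D|$ for a singular pair. If $c_\infty<\infty$, then $K=R$, and convexity of the $\psi_i$ gives $|z|\le c_\infty$ on $K$.

**Lemma 5.** *Let $\ell<c_\infty$ and $\eta>0$. There are $\varepsilon>0$ and a continuous map $E$ from $C_\ell$ to the experiments supported in $[\varepsilon,1-\varepsilon]$ such that*
$$\#E\nu\le\#\nu\qquad\text{and}\qquad|\mathbf D(E\nu)-z(\nu)|\le\eta .$$
*Consequently $K$ is the closure of $R$.*

*Proof.* Every $\nu\in C_\ell$ has mass in $(0,1)$. Otherwise $\nu/w=\delta_0+\delta_1$, so that no endpoint is ideal and $\ell=c_\infty$. By compactness there are $a,\kappa>0$ and a continuous $\beta:[0,1]\to[0,1]$, vanishing outside $[a,1-a]$, with $\int(\beta/w)\,d\nu\ge\kappa$ on $C_\ell$.

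For $\varepsilon<a/2$, let $\nu_\varepsilon$ be the image of $\nu$ under the nearest-point map onto $[\varepsilon,1-\varepsilon]$, and put $\mu_\varepsilon=\nu_\varepsilon/w$. Since $\gamma$ is uniformly continuous,
$$\int(t,1-t,\psi)\,d\mu_\varepsilon\to(1,1,z(\nu))\qquad(\varepsilon\to0)$$
uniformly on $C_\ell$. Moreover $\int\beta\,d\mu_\varepsilon\ge\kappa$. Hence
$$s=\frac{\int(1/2-t)\,d\mu_\varepsilon}{\int\beta\,d\mu_\varepsilon}$$
is continuous in $\nu$ and tends to $0$ uniformly.

Once $|s|<a/2$, the map $t\mapsto t+s\beta(t)$ moves only points of $[a,1-a]$. It keeps them in $[a/2,1-a/2]$, where $\psi$ is uniformly continuous. The image of $\mu_\varepsilon$ under this map has barycenter $1/2$. Let $E\nu$ be that image, rescaled to total mass $2$. The scaling factor tends to $1$ uniformly, so $E$ has the required properties for small $\varepsilon$.

The last assertion follows if $c_\infty=\infty$, and otherwise $K=R$. ∎

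For $h\in V$, let $\hat h$ be the continuous extension of $h/w$ to $[0,1]$, and let $Z(h)$ be the zero set of $\hat h$. The boundary has the usual dual description.

**Lemma 6.** *A measure $\nu$ that represents a point of $K$ represents a point of $\partial K$ if and only if it is supported in $Z(h)$ for some nonzero $h\in V$ with $h\ge0$. In that case every measure representing the same point is supported in $Z(h)$.*

*Proof.* If $z\in\partial K$, then $(1,1,z)$ is on the boundary of the convex cone $\{\int\gamma\,d\nu:\nu\ge0\}$. A supporting functional gives a nonzero $h\ge0$ with $\int\hat h\,d\nu=0$.

Conversely, let $h=at+a'(1-t)+\langle u,\psi\rangle\ge0$ be nonzero. Every representing measure satisfies
$$\int\hat h\,d\nu=a+a'+\langle u,z(\nu)\rangle\ge0.\tag{2}$$
Suppose equality holds for some $\nu$. Then $u\ne0$, since otherwise $a,a'\ge0$ and $a+a'=0$. Thus $z(\nu)\in\partial K$. The last assertion also follows from (2). ∎

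We now count the points that occur on the boundary. Put
$$b_-=\sup_{z\in\partial K}\ \min_{z(\nu)=z}\#\nu,\qquad b_+=\sup_{z\in\partial K}\ \sup_{z(\nu)=z}\#\nu .$$
For bounded divergences, $b_+$ is the supremum of the number of likelihood ratios in a pair $(P,Q)$ that maximizes a nontrivial linear combination of the divergences.

**Theorem 7.** *Every regular family satisfies*
$$b_-\le N\le b_+ .$$
*In particular, if $b_+$ is finite, every achievable point is $b_+$-achievable and is a convex combination of $b_+-1$ points that are 2-achievable.*

*Proof.* Let $z\in\partial K$. By Lemma 5, $z=\lim\mathbf D(\mu_n)$ with $\#\mu_n\le N$. By (1), a subsequence of $w\mu_n$ converges. The limit represents $z$ and has at most $N$ support points. Hence $b_-\le N$.

For the upper bound, note first that $b_+\ge2$. Indeed, $K$ lies in the nonnegative orthant and $m\ge2$, so $\partial K$ contains a nonzero point, whereas a one-point measure can only represent $0$.

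Let $y\in R$. If $y\in\partial K$, then $y$ is $b_+$-achievable by the definition of $b_+$. So let $y$ be an interior point of $K$ and put $c=|y|$. Then $0<c<c_\infty$. We shall deform the boundary measures to a single two-point experiment without enlarging their supports, and show that the deformation passes through $y$.

*Step 1: a section of $K$.* Let $U=\{u\in\mathbb R^m:\sum_iu_i=0\}$ and let $B$ be the Euclidean unit ball of $U$. Choose $r>0$ and $0<\eta<r/3$ such that $c+\eta<c_\infty$ and
$$y+\tfrac\eta m(1,\dots,1)+rB\subset K.$$
Put $C=C_{c+\eta}$. For $u\in B$, let $M(u)$ be the set of maximizers of $\langle u,z(\nu)\rangle$ over $\nu\in C$. The correspondence $M$ has nonempty convex values and a closed graph.

If $u\ne0$ and $\nu\in M(u)$, then $z(\nu)\in\partial K$. Otherwise we could move $z(\nu)$ within $K$ in the direction $u$ without changing $|z(\nu)|$. Thus
$$\#\nu\le b_+\qquad(u\neq0,\ \nu\in M(u)).\tag{3}$$
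By the choice of $r$,
$$\langle u,z(\nu)-y\rangle\ge r\qquad(\|u\|=1,\ \nu\in M(u)).\tag{4}$$
Take $E$ and $\varepsilon$ from Lemma 5 for this $C$ and $\eta$. Then $c\le|\mathbf D(E\nu)|\le c+2\eta$ for all $\nu\in C$.

*Step 2: two deformations.* Let $\mu$ be the experiment of a pair $P\ne Q$. The common part $P\wedge Q$ has mass $\rho=\int\min(t,1-t)\,d\mu<1$. For $\theta\in[0,1]$, let $S_\theta\mu$ be the experiment of
$$P_\theta=\frac{P-\theta(P\wedge Q)}{1-\theta\rho},\qquad Q_\theta=\frac{Q-\theta(P\wedge Q)}{1-\theta\rho}.$$
Then $S_0\mu=\mu$ and $S_1\mu=\delta_0+\delta_1$. The new likelihood ratio is a function of the old one, so $\#S_\theta\mu\le\#\mu$. The pair $(P,Q)$ is a mixture of $(P_\theta,Q_\theta)$ and a pair of equal distributions. Joint convexity therefore gives $|\mathbf D(S_\theta\mu)|\ge|\mathbf D(\mu)|$.

The measure $S_\theta\mu$ is jointly continuous in $(\mu,\theta)$. To see this, let $g$ be continuous on $[0,1]$. Put $\tilde g(p,q)=(p+q)g(p/(p+q))$ and $\tilde g(0,0)=0$, which is continuous on the closed quadrant. With $e(t)=\min(t,1-t)$ we have
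$$\int g\,dS_\theta\mu=\frac1{1-\theta\rho}\int\tilde g\big(t-\theta e(t),\,1-t-\theta e(t)\big)\,d\mu ,$$
and the right side is continuous in $(\mu,\theta)$.

For $\lambda\in[0,1]$, let $L_\lambda\mu$ be the image of $\mu$ under $t\mapsto\frac12+\lambda(t-\frac12)$. This is an experiment with $\#L_\lambda\mu\le\#\mu$. Each coordinate of $\mathbf D(L_\lambda\mu)$ is convex and nondecreasing in $\lambda$. It vanishes at $\lambda=0$, is finite for $\lambda<1$, and is left continuous at $\lambda=1$ by monotone convergence.

Put
$$F(\nu,\theta,\lambda)=\mathbf D(L_\lambda S_\theta E\nu).$$
The measure on the right is supported in $[\sigma,1-\sigma]$, where $\sigma=\max\{(1-\theta)\varepsilon,(1-\lambda)/2\}$. Hence $F$ is finite and continuous wherever $(\theta,\lambda)\ne(1,1)$.

*Step 3: keeping the sum of the divergences fixed.* We have $|F(\nu,\theta,0)|=0$ and $|F(\nu,\theta,1)|\ge c$. By convexity, $|F|$ is strictly increasing in $\lambda$ wherever it is positive. So there is a unique $\lambda(\nu,\theta)\in(0,1]$ at which $|F|=c$. Since $c<c_\infty$, we have $\lambda(\nu,1)<1$.

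The function $\lambda(\nu,\theta)$ is continuous. Indeed, for each fixed $\lambda'<1$, the conditions $\lambda(\nu,\theta)>\lambda'$ and $\lambda(\nu,\theta)<\lambda'$ are equivalent to the open conditions $|F(\nu,\theta,\lambda')|<c$ and $|F(\nu,\theta,\lambda')|>c$, respectively. Therefore
$$G(\nu,\theta)=F(\nu,\theta,\lambda(\nu,\theta))$$
is a continuous map from $C\times[0,1]$ to $y+U$. The point $G(\nu,\theta)$ comes from an experiment with at most $\#\nu$ support points, and $G(\nu,1)$ is 2-achievable.

Since $G(\nu,0)\le\mathbf D(E\nu)$ in each coordinate, $|G(\nu,0)-\mathbf D(E\nu)|=|\mathbf D(E\nu)|-c\le2\eta$. Hence $|G(\nu,0)-z(\nu)|\le3\eta$, and (4) gives
$$\langle u,G(\nu,0)-y\rangle\ge r-3\eta>0\qquad(\|u\|=1,\ \nu\in M(u)).\tag{5}$$

*Step 4: a fixed point.* We use the Kakutani–Fan–Glicksberg theorem [7]: on a nonempty compact convex subset of a locally convex Hausdorff space, every self-correspondence with closed graph and nonempty convex values has a fixed point. Let $\pi$ be the nearest-point map from $U$ onto $B$. Apply the theorem on $C\times B$ to
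$$(\nu,u)\mapsto M(u)\times\big\{\pi\big(u+y-G(\nu,1-\|u\|)\big)\big\}.$$
At a fixed point we have $\nu\in M(u)$ and $u=\pi(u+v)$, where $v=y-G(\nu,1-\|u\|)$.

If $\|u\|=1$, then $v$ is a nonnegative multiple of $u$, which contradicts (5). So $\|u\|<1$, and then $v=0$. If $u=0$, then $y=G(\nu,1)$ is 2-achievable. If $u\ne0$, then $y$ is $b_+$-achievable by (3). Thus $N\le b_+$. The assertion about convex combinations follows from Lemma 3. ∎

The lower bound is conveniently applied in the following form, which adapts [4, Theorem 18].

**Lemma 8.** *Let $h\in V$ be nonzero and nonnegative. Suppose that $Z(h)$ has $d$ elements, that it contains points of $T$ on both sides of $1/2$, and that the vectors $\gamma(t)$, $t\in Z(h)$, are linearly independent. Then $N\ge d$. If also $Z(h)\subset T$, then $N'\ge d-1$.*

*Proof.* Averaging experiments with one or two atoms gives an experiment with support exactly $Z(h)\cap T$. Multiply it by $w$ and add positive mass at the ideal points of $Z(h)$. By Lemma 6 and linear independence, the result is the only measure representing a certain boundary point. Hence $N\ge b_-\ge d$.

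Now let $Z(h)\subset T$; we may assume $d\ge3$. The experiments supported in $Z(h)$ form a polytope of dimension $d-2$. By independence and (2), $\mathbf D$ maps it injectively onto a face of $R$. This face contains only finitely many 2-achievable points. A convex combination of achievable points that lies in the face uses only points of the face. Combinations of $d-2$ of these 2-achievable points lie in finitely many flats of dimension at most $d-3$, and so cannot cover the face. ∎

The two bounds in Theorem 7 agree whenever each boundary point has a unique representing measure. We show that this is the typical situation. The hypothesis $\gamma(0)\neq\gamma(1)$ below is automatic unless both endpoints are ideal.

**Theorem 9.** *If each point of $\partial K$ has a unique representing measure, then*
$$N=b_-=b_+ .$$
*If in addition the divergences are bounded, then $N'=b_+-1$.*

*Let $f_1,\dots,f_m$ be any regular family with $\gamma(0)\ne\gamma(1)$. For Lebesgue almost every matrix $A=(a_{ij})$ with nonnegative entries, the $f$-divergences*
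$$D_{f_i}(P,Q)+\sum_{j=2}^{2m+3}a_{ij}D_j\Big(P,\frac{P+Q}2\Big),\qquad i=1,\dots,m,\tag{6}$$
*form a regular family with this uniqueness property.*

*Proof.* Uniqueness gives $b_-=b_+$, so both equal $N$ by Theorem 7. In the bounded case, choose $\nu$ representing a boundary point with $\#\nu=b_+$, and take $h$ from Lemma 6. Suppose $Z(h)$ contained a point outside the support of $\nu$. Mixing $\nu/w$ with an experiment on $Z(h)$ that charges this point would contradict the maximality of $\#\nu$. So $Z(h)$ is the support of $\nu$. The vectors $\gamma(t)$ on it are independent, since otherwise the weights of $\nu$ could be varied without changing $z(\nu)$. Lemmas 8 and 3 give $N'=b_+-1$.

For the second part we use the theorem on sharp shadow boundaries of Ewald, Larman and Rogers and of Zalgaller; see [8] and [9, Section 2.3].

> Let $H\subset\mathbb R^n$ be compact and convex, and let $1\le k\le n-2$. For almost every $k$-dimensional subspace $L$, each translate of $L$ that lies in a supporting hyperplane of $H$ meets $H$ in at most one point.

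(If $H$ has no interior, apply the theorem to the sum of $H$ and a ball.)

The divergence $D_j(P,(P+Q)/2)$ corresponds to $\chi_j(t)=\phi_j(2t)/2$, a polynomial of degree $j$. Write $\chi=(\chi_2,\dots,\chi_{2m+3})$. The family (6) corresponds to $\psi+A\chi$. It satisfies our independence assumption for almost every $A$, because a determinant that witnesses independence at $A=0$ is a nonzero polynomial in $A$.

The weight $w_A$ of this family satisfies $w_A/w=1+|A\chi|/w$, which is continuous and positive on $[0,1]$. So the family is regular, and multiplication by $w_A/w$ identifies the representing measures of the two families. Under this identification $\nu$ represents
$$z(\nu)+Ax(\nu),\qquad\text{where }x(\nu)=\int(\chi/w)\,d\nu .$$
Thus the closed range $K_A$ of (6) is the image of the convex set $\tilde K=\{(z(\nu),x(\nu))\}\subset\mathbb R^{3m+2}$ under the matrix $[I\ A]$.

Suppose a point $z\in\partial K_A$ has more than one representing measure. These measures form a compact convex set, which then has two distinct extreme points $\nu,\nu'$. Each has at most $m+2$ support points. Otherwise we could split it into $m+3$ nonzero pieces on disjoint sets and vary their weights in both directions while keeping the $m+2$ linear constraints.

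We claim that $\nu$ and $\nu'$ give different points of $\tilde K$. If not, the signed measure $(\nu-\nu')/w$ has at most $2m+4$ atoms and annihilates all polynomials of degree at most $2m+3$. It is therefore zero, and $\nu-\nu'$ is carried by the ideal endpoints. The vectors $\gamma(0)$ and $\gamma(1)$ are distinct and have coordinate sum one, so they are linearly independent. Since $\int\gamma\,d(\nu-\nu')=0$, we get $\nu=\nu'$, a contradiction.

The preimage of $z$ under $[I\ A]$ is thus a translate of $\ker[I\ A]$ that contains two points of $\tilde K$. It lies in a supporting hyperplane of $\tilde K$, since $z\in\partial K_A$. Apply the quoted theorem to the intersections of the closure of $\tilde K$ with balls of integer radius. It shows that $\ker[I\ A]$ belongs to a fixed null set of subspaces. The map $A\mapsto\ker[I\ A]$ is a smooth chart of the Grassmannian, so the exceptional matrices form a null set. ∎

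## III. Sign changes

By Lemma 6, $b_+$ can be bounded by counting zeros of nonnegative functions in $V$. Approximation turns this into a criterion that needs neither smoothness nor regularity. We say that a function *changes sign $s$ times* if it takes nonzero values of alternating signs at some $s+1$ increasing points.

**Theorem 10.** *Suppose that no function*
$$a+a'x+\sum_{i=1}^mu_if_i(x)$$
*changes sign $2d$ times on $(0,\infty)$. Then every achievable point is $d$-achievable and is a convex combination of $d-1$ points that are 2-achievable.*

For Chebyshev systems this is the classical bound [3]. Here the number of sign changes may exceed the Chebyshev value $m+1$ by any amount.

*Proof.* The hypothesis says that no $h\in V$ changes sign $2d$ times. Let $y=\mathbf D(\mu)\in R$, where $\mu$ has finite support by Lemma 3.

We first reduce to bounded divergences. Choose $J=[t_0,t_1]\subset T$ with $t_0<1/2<t_1$, containing the support of $\mu$ and so large that $V$ has dimension $m+2$ on $J$. Let $s_0\delta_{t_0}+s_1\delta_{t_1}$ be the experiment on its endpoints. The linear map
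$$\Lambda(p,q)=p\,s_1(t_1,1-t_1)+q\,s_0(t_0,1-t_0)$$
fixes $(1,1)$ and maps the quadrant bijectively onto the cone spanned by the vectors $(t,1-t)$, $t\in J$. Applied at each point of a finite alphabet, it is a bijection from all pairs of distributions to those whose experiment is supported in $J$.

Let $\tilde\psi_i(p,q)=(p+q)\psi_i(p/(p+q))$. The functions $\tilde\psi_i(\Lambda(t,1-t))$ define a bounded family whose range contains $y$. Its $d$-achievable points are $d$-achievable for the original family. Its space $V$ arises from the original one by a monotone substitution and multiplication by a positive function, so the hypothesis is inherited. We may therefore assume that $\psi$ is finite and continuous on $[0,1]$.

Consider the Bernstein operator
$$B_nh(t)=\sum_{k=0}^nh(k/n)\binom nkt^k(1-t)^{n-k}.$$
It fixes affine functions and preserves convexity, and $B_nh\to h$ uniformly. By Descartes' rule of signs in the variable $t/(1-t)$, it does not increase the number of sign changes.

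Let $\psi_i^{(n)}$ be $B_n\psi_i$ minus its tangent at $1/2$. For large $n$ these polynomials define a bounded family whose space $B_nV$ has dimension $m+2$. Its vector of divergences is
$$\mathbf D^{(n)}(\mu')=\int B_n\psi\,d\mu'-2B_n\psi(1/2),$$
which converges to $\mathbf D(\mu')$ uniformly over all experiments $\mu'$.

A nonzero nonnegative polynomial $h\in B_nV$ has at most $d$ zeros in $[0,1]$. Indeed, if it had $d+1$ zeros, subtracting a small positive constant would give a member of $B_nV$ that changes sign $2d$ times. By Lemma 6 and Theorem 7 there are experiments $\mu_n$ with $\#\mu_n\le d$ and $\mathbf D^{(n)}(\mu_n)=\mathbf D^{(n)}(\mu)$. A limit point $\mu_\infty$ of this sequence satisfies $\#\mu_\infty\le d$ and $\mathbf D(\mu_\infty)=y$. Lemma 3 gives the last assertion. ∎

Theorem 10 is sharp for every alphabet size allowed by Lemma 3.

**Proposition 11.** *For every integer $d$ with $\lceil m/2\rceil+1\le d\le m+1$, there are $m$ bounded divergences with analytic generators that satisfy the hypothesis of Theorem 10 and have $N=d$ and $N'=d-1$.*

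*Proof.* Choose distinct $t_1,\dots,t_{d-2}\in(0,1)$ and put $h=t(1-t)\prod_j(t-t_j)^2$. Together with the polynomials of degree at most $d-1$, it spans a space of dimension $d+1$ that contains $t^2$. Since $d+1\le m+2\le2d$, this space can be enlarged to an $(m+2)$-dimensional space $V$ of polynomials of degree at most $2d-1$.

Take a basis of $V$ modulo affine functions that begins with $t^2$. Add large multiples of $t^2$ to the other members to make them convex, and subtract from each member its tangent at $1/2$. This gives $\psi_1,\dots,\psi_m$. No member of $V$ changes sign $2d$ times, so Theorem 10 gives the upper bounds.

The vectors $\gamma(t)$ at the $d$ zeros of $h$ are independent, because $V$ contains all polynomials of degree at most $d-1$. Lemma 8 gives the lower bounds. ∎

## IV. Examples

### A. Two analytic divergences

For bounded analytic pairs we can say exactly when the convex hull in [1] is needed.

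**Proposition 12.** *Let $m=2$, and let the divergences be bounded with real analytic generators. Then $N=2$ if $\partial R$ contains no line segment, and $N=3$ otherwise.*

*Proof.* The function $|\psi|$ is convex, analytic on $(0,1)$ and not affine, so it is strictly convex. Suppose $b_+\ge3$. Then some set $Z(h)$ as in Lemma 6 contains points $t_1<t_2<t_3$ with $t_1<1/2<t_3$. The experiments on these points form a segment, on which $|\mathbf D|$ is not constant by strict convexity. Its image is a segment in $\partial R$. So if $\partial R$ contains no segment, Theorem 7 gives $N=2$.

Conversely, suppose $\partial R$ contains a segment, and take $h$ from Lemma 6 for its midpoint. By (2), every experiment that gives a point of the segment is supported in $Z(h)$. This set is countable by analyticity, so only countably many points of the segment are 2-achievable. Hence $N=3$ by Lemma 3. ∎

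### B. Power divergences

A nontrivial combination of $j$ distinct real powers of $x$ has at most $j-1$ positive zeros. For $m$ power divergences of distinct orders, Rolle's theorem then shows that a nonzero member of $V$ has at most $m+1$ zeros. Theorem 10 and Lemma 3 give
$$N=\lceil m/2\rceil+1 .$$
This is the Chebyshev case, which can also be treated by the methods of [3]. For any two power divergences, two-point distributions fill the whole range. For information divergence and the two $\chi^2$-divergences, recently studied by Sason [10], the exact number is three, whereas [2] gives five.

### C. Total variation and power divergences

Adding total variation destroys the Chebyshev property, since $|x-1|+(x-1)$ vanishes on an interval.

**Proposition 13.** *For total variation together with $m-1$ power divergences of distinct orders,*
$$N=\lfloor m/2\rfloor+2,$$
*except that $N=2$ when $m=2$ and the order lies outside $(0,1)$.*

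*Proof.* Every $h\in V$ has the form $h=\ell+\beta|2t-1|+g$. Here $\ell$ is affine, $\beta\in\mathbb R$, and $g$ corresponds to a combination $\sum_iu_i\phi_{\alpha_i}$. Thus
$$g''(t)=(1-t)^{-3}\sum_iu_ix^{\alpha_i-2},\qquad x=\frac t{1-t}.$$
If $g\ne0$, then $g''$ has at most $m-2$ zeros. Rolle's theorem on each half of $[0,1]$ shows that $h$ has at most $m+2$ zeros. If $g=0$, then $h$ changes sign at most twice. Theorem 10 gives $N\le\lfloor m/2\rfloor+2$. For odd $m$ this equals the lower bound in Lemma 3.

Now let $m=2k$, and let $v$ be the number of ideal endpoints. The endpoint $0$ is ideal when the smallest order is at most $0$, and $\hat h(0)$ is then the coefficient $u_i$ of that order. The endpoint $1$ is ideal when the largest order is at least $1$, and $\hat h(1)$ is then the coefficient of that order.

We first show that $\gamma$ takes independent values on any set of $k+2$ points that contains $0$ and $1$. Let $V'$ be spanned by $t$, $1-t$ and the functions of the $2k-1-v$ orders not attached to an ideal endpoint. Its dimension is $2k+1-v$, and by Rolle's theorem its nonzero members have at most $2k-v$ zeros in $T$. So $V'$ interpolates arbitrary values at the $k+2-v$ points of the set that lie in $T$. For $h\in V'$, $\hat h$ vanishes at the ideal endpoints. A linear relation can therefore involve only the ideal endpoints, and there the values of $\gamma$ are distinct unit vectors.

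By Lemma 8, $N=k+2$ follows once we find $h\ge0$ such that $Z(h)$ has $k+2$ elements, contains $0$ and $1$, and meets $T$ on both sides of $1/2$. There are three cases.

*Case $v\le k-1$.* Choose distinct $t_1,\dots,t_{k-1}\in(0,1)\setminus\{1/2\}$, with at least one in each half whose endpoint is ideal. Since $\dim V=2k+2$, some nonzero $h\in V$ satisfies the $2k+1$ conditions
$$\hat h(0)=\hat h(1)=h(1/2)=0,\qquad h(t_j)=h'(t_j)=0 .$$
Each closed half contains at least two zeros of $h$ in $T$, so $g\ne0$. The conditions at the ideal endpoints remove $v$ powers from $g$. Hence $g''$ has at most $2k-2-v$ zeros.

Suppose a half contains $n$ of the points $t_j$. Let $e=1$ if its endpoint is in $T$, and $e=0$ otherwise. In the interior of this half, $h'$ vanishes at those $n$ points, and at $n+e$ further points by Rolle's theorem. This gives $2n+e-1$ zeros of $g''$ between consecutive ones among these zeros of $h'$. The two halves together give $2k-2-v$ zeros, so these are all the zeros of $g''$.

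It follows that $h''(t_j)\ne0$ for every $j$. It also follows that $h$ has no further zero in $T$, since that would produce a further zero of $g''$. So $h$ does not change sign within either half.

Let $\xi_-<1/2<\xi_+$ be the zeros of $h'$ found above that are nearest to $1/2$. Then $g''$ has no zero in $[\xi_-,\xi_+]$. Replacing $h$ by $-h$ if necessary, we may assume that $g''<0$ there. Strict concavity on $[\xi_-,1/2]$ and on $[1/2,\xi_+]$ gives $h(\xi_\pm)>h(1/2)=0$. Hence $h\ge0$ and $Z(h)=\{0,1/2,1,t_1,\dots,t_{k-1}\}$.

*Case $k=v=2$.* Let $g$ correspond to the middle order. The value at $1/2$ of the tangent to $g$ at $t$ is continuous in $t$. It is zero for $t=1/2$ and negative otherwise. So there are $t_1<1/2<t_2$ whose tangents $\ell_1,\ell_2$ agree at $1/2$. Then $h=g-\max(\ell_1,\ell_2)$ belongs to $V$ and is nonnegative, and $Z(h)=\{0,t_1,t_2,1\}$.

*Case $k=v=1$.* This is the exception, and we show that $b_+\le2$. Let $\nu$ represent a boundary point, and take $h$ from Lemma 6. If $\nu/w=2\delta_{1/2}$, then $\#\nu\le2$, because there is only one ideal endpoint.

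Otherwise $h$ has a zero in the open half next to the ideal endpoint, and another zero on the other side of $1/2$. The first zero rules out strict concavity, so the coefficient $u_1$ of the power divergence is nonnegative. If $u_1=0$, then $h$ is affine on each half. It then vanishes on the first half, and hence on the second, which is impossible. So $u_1>0$. The ideal endpoint is then not in $Z(h)$, and strict convexity allows only one zero in each closed half. Thus $\#\nu\le2$, and Theorem 7 gives $N=2$. ∎

For instance, total variation, Hellinger divergence and information divergence need exactly three points. Adding the reversed information divergence and both $\chi^2$-divergences raises the number to exactly five. The bounds of [2] for these two families are five and eight.
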